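# SUMMING OVER THE TOURS OF A ONE STATE-VARIABLE MACHINE: A PRODUCT FORMULA AND ITS EXTENT

Claude

*Autonomous unpublished manuscript*

Gilmore and Gomory showed that, on a machine with one state variable, the least cost of a tour is the least cost of a permutation plus the least cost of a spanning tree. We show that this is the limit of an exact identity. For a positive matrix whose entrywise reciprocal has rank at most two, the sum over all tours equals the permanent times a sum over spanning trees. We then classify the families of nonnegative rational matrices that contain the all-ones matrices and are closed under submatrices, direct sums, and separate permutations of rows and columns. If the members satisfy two explicit conditions, the identity holds and the tour sum can be computed in polynomial time. Otherwise the tour sum is #P-hard. For the machine itself, with states normalized by cost, the minimal tours can be counted in polynomial time when no starting state equals an ending state. Without that assumption the count is #P-complete.

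---

In the sequencing problem of Gilmore and Gomory [9], each of $N$ jobs has a starting state $A_i$ and an ending state $B_i$. Raising the state between jobs has cost density $f$, lowering it has cost density $g$, and $f+g\ge0$. Introduce the normalized states

$$a_j=\int_0^{A_j}(f+g),\qquad b_i=\int_0^{B_i}(f+g).$$

The cost of following job $i$ by job $j$ is then $\max(a_j-b_i,0)+\int_0^{B_i}g-\int_0^{A_j}g$. The two integrals contribute the same total to every permutation, so we take

$$c_{ij}=\max(a_j-b_i,0),\qquad c(\psi)=\sum_i c_{i\psi(i)}.$$

A *tour* is a permutation with one cycle. The main theorem of [9] says that the least cost of a tour is

$$c^*=c(\varphi)+L, \tag{1}$$

where $\varphi$ is a cheapest permutation and $L$ is the length of a minimal spanning tree in an auxiliary graph.

An identity between minima is sometimes the leading term of an identity between sums. We ask whether this is true of (1). Is there a formula

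$$(\text{sum over tours})=(\text{sum over permutations})\times(\text{sum over trees})\,?$$

Such a formula would let us count the best schedules, or draw a random schedule with a preference for cheap ones.

The obvious choice is to give the arc $i\to j$ the weight $q^{c_{ij}}$, where $0<q<1$. We will see that the resulting tour sum is #P-hard. The formula appears when the corner of the cost function is rounded, and the weight is taken to be

$$w_{ij}=\frac1{1+q^{\,b_i-a_j}}. \tag{2}$$

This is a Cauchy matrix. Our method is to show that, for a random permutation with Cauchy weights, the mean of each minor of the permutation matrix equals the same minor of the mean matrix. Being a tour can be tested by a determinant, and the product formula follows.

The next section proves the formula. In the third section we let $q\to0$, recover (1), and count the minimal tours when no $a_j$ equals a $b_i$. The fourth section extends the formula to certain matrices with zeros, including the nested graphs of the bottleneck problem in [9]. The fifth shows that the tour sum is #P-hard on every larger family with the closure properties stated above. The sixth shows that, for integer states, every other rounding of the corner is #P-hard, and so is counting minimal tours when ties are allowed. The last section gives the algorithm, numerical examples, and the relation to earlier work.

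In statements about running time the data are rational. Hardness is with respect to polynomial-time Turing reductions.

## THE PRODUCT FORMULA

Let $W$ be a nonnegative square matrix, and give the permutation $\psi$ the weight $W(\psi)=\prod_i w_{i\psi(i)}$. The sum of these weights over all permutations is $\operatorname{per}W$. Their sum over tours is written $\operatorname{ham}W$.

Suppose $\operatorname{per}W>0$. Draw $\psi$ with probability $W(\psi)/\operatorname{per}W$, and let $\Pi$ be the matrix with ones in the positions $(i,\psi(i))$. The *marginal matrix* $P=\mathbb E\,\Pi$ is doubly stochastic, and $p_{ij}$ is the probability that $\psi(i)=j$.

An *arborescence* assigns a successor to every job except a root, in such a way that every job leads to the root. Put

$$\tau(P)=\sum_T\prod_{(i\to j)\in T}p_{ij},$$

the sum being over the arborescences with a given root. By the matrix-tree theorem [13], $\tau(P)$ is the determinant of $I-P$ with the row and column of the root deleted. The rows and columns of $I-P$ sum to zero, so its cofactors are all equal and the choice of root is immaterial.

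We write $W[R,S]$ for the submatrix with rows $R$ and columns $S$, and $\bar R$ for the complement of $R$. We call $W$ a *Cauchy matrix* if its entries are positive and $(1/w_{ij})$ has rank at most two. The matrix (2) is an example.

**LEMMA 1.** *For a square Cauchy matrix, and all $R,S$ with $|R|=|S|$,*

$$\mathbb E\det\Pi[R,S]=\det P[R,S]. \tag{3}$$

*Proof.* Write $1/w_{ij}=\xi_i\eta_j+\xi_i'\eta_j'$. We may replace $\xi'$ by $\xi'+s\xi$ and $\eta$ by $\eta-s\eta'$. For all but at most $2N$ values of $s$, this makes every $\xi_i'$ and every $\eta_j$ nonzero. Thus $W$ is obtained by scaling the rows and columns of

$$C=\Big(\frac1{x_i+y_j}\Big),\qquad x_i=\xi_i/\xi_i',\quad y_j=\eta_j'/\eta_j .$$

Scaling does not change the ratios $W(\psi)/\operatorname{per}W$. Only permutations with $\psi(R)=S$ contribute to the left side of (3), which is therefore

$$\det C[R,S]\;\frac{\operatorname{per}C[\bar R,\bar S]}{\operatorname{per}C}. \tag{4}$$

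Both sides of (3) are rational functions of the $x_i$ and $y_j$, defined at the given point. We may therefore treat the $x_i$ and $y_j$ as indeterminates.

We use two classical facts. Let $D=((x_i+y_j)^{-2})$. Borchardt's identity [8] states that

$$\det D=\det C\,\operatorname{per}C, \tag{5}$$

and it applies equally to every square submatrix. The formula for the inverse of $C$ [12] states that the $(i,j)$ entry of $C^{-\mathsf T}$ is $\alpha_i\beta_j/(x_i+y_j)$, where

$$\alpha_i=\frac{\prod_k(x_i+y_k)}{\prod_{k\ne i}(x_i-x_k)},\qquad \beta_j=\frac{\prod_k(x_k+y_j)}{\prod_{k\ne j}(y_j-y_k)} .$$

Apply (5) to both permanents in (4). Then apply Jacobi's theorem on complementary minors to $D$ and to $C$. The two signs cancel, leaving

$$\frac{\operatorname{per}C[\bar R,\bar S]}{\operatorname{per}C}
=\frac{\det D^{-\mathsf T}[R,S]}{\det C^{-\mathsf T}[R,S]}
=\frac{\det D^{-\mathsf T}[R,S]}{\det C[R,S]\,\prod_{i\in R}\alpha_i\prod_{j\in S}\beta_j}.$$

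Hence (4) equals $\det Q^{-\mathsf T}[R,S]$, where

$$Q_{ij}=\frac{\alpha_i\beta_j}{(x_i+y_j)^2}. \tag{6}$$

The case $|R|=1$ says that $P=Q^{-\mathsf T}$. The general case is then (3). ∎

Property (3) survives separate permutations of the rows and columns. It also survives direct sums of square matrices. Indeed, the blocks of $\Pi$ are then independent, and the two sides of (3) either both vanish or both factor over the blocks with the same sign.

**THEOREM 1.** *Let $W$ be a square Cauchy matrix, or a direct sum of such matrices with its rows and columns in any order. Then*

$$\operatorname{ham}W=\operatorname{per}W\cdot\tau(P), \tag{7}$$

*and all three quantities can be computed in polynomial time.*

*Proof.* We have $\tau(\Pi)=1$ if $\psi$ is a tour and $\tau(\Pi)=0$ otherwise. Take job 1 as the root and expand in principal minors:

$$\frac{\operatorname{ham}W}{\operatorname{per}W}=\mathbb E\,\tau(\Pi)=\sum_{R\not\ni1}(-1)^{|R|}\,\mathbb E\det\Pi[R,R].$$

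This much holds for any weights, and is an identity of Goulden and Jackson [10]. By (3), the last sum is the corresponding expansion of $\tau(P)$.

An entry of $P$ is a weight times a ratio of permanents within one block. So it remains to compute $\operatorname{per}C$. If the $x_i$ are distinct and the $y_j$ are distinct, then $\det C\neq0$ and (5) does this. Otherwise replace $x_i$ by $x_i+i\varepsilon$ and $y_j$ by $y_j+j\varepsilon$. The permanent, multiplied by the $N^2$ denominators, is a polynomial in $\varepsilon$ of degree at most $N^2$. Formula (5) evaluates it at all but $O(N^2)$ integers, and interpolation gives its value at zero. ∎

When the $x_i$ are distinct and the $y_j$ are distinct, the permanent can be eliminated. The case $|R|=N$ of (3) gives $\det P=\det C/\operatorname{per}C$, and so

$$\operatorname{per}C\,\det(I-tP)=\det C\,\det(Q-tI).$$

The rows and columns of $Q=P^{-\mathsf T}$ sum to one. Differentiating at $t=1$ therefore gives a counterpart of Borchardt's identity for tours:

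$$\operatorname{ham}C=\det C\cdot(\text{any principal minor of order }N-1\text{ of }Q-I). \tag{8}$$

This takes $O(N^3)$ arithmetic operations.

## THE NUMBER OF MINIMAL TOURS

Call the distinct numbers among the $a_j$ and $b_i$ *values*, and the intervals between consecutive values *gaps*. Let $\ell_e>0$ be the length of gap $e$. Draw the arc $i\to j$ as the closed interval from $b_i$ to $a_j$.

For any permutation, the number of arcs crossing $e$ upward minus the number crossing it downward is a constant $d_e$. It equals the number of $b$'s below $e$ minus the number of $a$'s below $e$. Let $k_e(\psi)$ be the smaller of the two numbers of crossings. The permutation $\varphi$ that matches the $b$'s to the $a$'s in sorted order has every $k_e=0$. Consequently

$$c(\psi)=c(\varphi)+\sum_e\ell_e\,k_e(\psi). \tag{9}$$

Call a gap *balanced* if $d_e=0$, and direct each other gap according to the sign of $d_e$. Call an arc *free* if it crosses no balanced gap and crosses other gaps only in their own direction. By (9), the minimal permutations are those that use only free arcs.

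To count them, lay $|d_e|$ numbered tracks along each gap. At a value $v$, the arrivals are the $b$'s at $v$ and the incoming tracks. The departures are the $a$'s at $v$ and the outgoing tracks. There are equally many of each, say $n_v$. Matching arrivals to departures at every value produces each minimal permutation exactly $\prod_e|d_e|!$ times. Thus the number $\mu$ of minimal permutations, and the marginal matrix $P^0$ of a uniformly chosen one, are given by

$$\mu=\frac{\prod_v n_v!}{\prod_e|d_e|!},\qquad p^0_{ij}=\frac{\prod_{e\text{ on }i\to j}|d_e|}{\prod_{v\text{ on }i\to j}n_v} \tag{10}$$

for free arcs, with $p^0_{ij}=0$ for all other arcs. In every minimal permutation exactly $n_v$ arcs contain $v$.

**LEMMA 2.** *Let $e$ be a balanced gap with ends $u<v$. Exactly $\mu n_un_v$ permutations have $k_e=1$ and $k_{e'}=0$ for all $e'\ne e$.*

*Proof.* Choose a minimal permutation, one of its arcs containing $u$, and one containing $v$. Exchange the heads of the two arcs. This adds one crossing of $e$ in each direction and leaves the crossing numbers of the other gaps unchanged.

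Conversely, a permutation of the stated kind has just two arcs crossing $e$. At least one has its lower end at $u$, since otherwise the gap below $u$ would be crossed in both directions. Likewise at least one has its upper end at $v$. Exchanging their heads therefore inverts the construction. ∎

Call the components of the graph of free arcs *classes*. The restriction $P^0_X$ of $P^0$ to a class $X$ is doubly stochastic. Its graph is therefore strongly connected, and $\tau(P_X^0)>0$.

The balanced gaps cut the values into *segments*. All jobs with a state in a given segment belong to one class. For if the arcs $i\to j$ and $i'\to j'$ of $\varphi$ contain a common value, rematching at that value shows that $i\to j'$ is free. Moreover, any two consecutive values of a segment lie on a common arc of $\varphi$.

Let $G$ be the multigraph whose nodes are the classes. Each balanced gap $e$ is an edge of length $\ell_e$ joining the classes of the two adjacent segments. This graph is connected. Let $L$ be the least length of a spanning tree of $G$.

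**THEOREM 2.** *Suppose $a_j\ne b_i$ for all $i,j$. Then the minimal tours have cost $c(\varphi)+L$, and their number is*

$$\nu=\mu\,\prod_X\tau(P^0_X)\,\sum_{F}\ \prod_{e=[u,v]\in F}n_un_v, \tag{11}$$

*where $F$ runs over the minimal spanning trees of $G$. This number can be computed in polynomial time.*

*Proof.* Let $r_{ij}$ be the least value of $c(\psi)-c(\varphi)$ among permutations with $\psi(i)=j$, and let $\mu\pi_{ij}$ be the number of permutations attaining it. We have $r_{ij}=0$ exactly on the free arcs, and there $\pi_{ij}=p^0_{ij}$.

Use the weights (2) and let $q\to0$. The hypothesis gives $w_{ij}\sim q^{c_{ij}}$, so

$$\operatorname{ham}W\sim\nu q^{c^*},\qquad \operatorname{per}W\sim\mu q^{c(\varphi)},\qquad p_{ij}\sim\pi_{ij}q^{r_{ij}} .$$

All terms in (7) are positive. Comparing leading terms, we find

$$c^*=c(\varphi)+\min_T\sum_{T}r_{ij},\qquad \nu=\mu\sum_{T\text{ minimal}}\ \prod_T\pi_{ij}, \tag{12}$$

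where $T$ runs over the arborescences rooted at job 1.

By (9), $r_{ij}$ is at least the total length of the balanced gaps crossed by $i\to j$. These gaps form a walk in $G$ from the class of $i$ to the class of $j$. The balanced gaps crossed by $T$ therefore connect $G$, and $\sum_T r_{ij}\ge L$.

Suppose equality holds, and let there be $s$ classes. Then $T$ makes exactly $s-1$ crossings of balanced gaps, these gaps form a minimal spanning tree $F$, and every arc of $T$ attains its lower bound. But $T$ has an arc leaving each of the $s-1$ classes that do not contain the root. Each of these arcs must therefore cross exactly one balanced gap, and all other arcs of $T$ are free. So $T$ is described by three choices:

1. a minimal spanning tree $F$, directed toward the class of the root;
2. for each $e\in F$, an arc with $r_{ij}=\ell_e$ that crosses $e$ in that direction;
3. in each class, an arborescence of free arcs, rooted at the tail of the departing arc or at job 1.

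Conversely, any such choices give an arborescence of cost $L$.

By (9) and Lemma 2, the weights $\pi_{ij}$ of the arcs available for $e=[u,v]$ sum to $n_un_v>0$. The third choice contributes $\tau(P_X^0)>0$ for each class, wherever its root may be. Thus the minimum in (12) is $L$, and (11) follows.

The sum over $F$ is evaluated in the usual way. For each length that occurs, contract the shorter edges, delete the longer ones, and apply the matrix-tree theorem to each component. Then multiply the results. ∎

The balanced gaps are the interchange intervals of [9] that have positive cost. So the exponent of the leading term of (7) is the theorem of Gilmore and Gomory, and its coefficient is (11).

## MATRICES WITH ZEROS AND THE BOTTLENECK PROBLEM

The *support graph* of a matrix is the bipartite graph that joins row $i$ to column $j$ when $w_{ij}\ne0$. For a $3\times3$ matrix, let $\rho_1,\rho_2,\rho_3$ be the weights of the even permutations and $\omega_1,\omega_2,\omega_3$ those of the odd ones. We call a nonnegative matrix *admissible* if

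(a) every $3\times3$ submatrix satisfies

$$\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3=\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3; \tag{13}$$

(b) the support graph has no induced cycle of length eight or more.

We need three consequences of (13).

* For a positive $3\times3$ matrix, $\rho_1\rho_2\rho_3=\omega_1\omega_2\omega_3$. Dividing (13) by this product shows that it is equivalent to $\det(1/w_{ij})=0$. So a positive matrix is admissible exactly when it is Cauchy.
* If exactly one of the nine entries is zero, each side of (13) has one surviving term. After cancellation, (13) says that the $2\times2$ minor complementary to the zero vanishes.
* The support graph has no induced six-cycle and no induced *domino*, that is, a six-cycle with one chord joining opposite nodes. In either case exactly one side of (13) would be positive.

**LEMMA 3.** *Given an admissible matrix, we can find in polynomial time a directed forest, and a placement of the rows and columns at its nodes, with the following properties.*

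(i) *$w_{ij}>0$ exactly when a directed path, possibly of length zero, leads from row $i$ to column $j$.*

(ii) *For each edge $e=u\to v$, let $R_e$ be the set of rows that reach $u$, and $S_e$ the set of columns reached from $v$. Both are nonempty, and $W[R_e,S_e]$ has rank one.*

Here a directed forest is a forest with an arbitrary direction on each edge.

*Proof.* By a theorem of Bandelt and Mulder [6], a nonempty bipartite graph with no induced domino and no induced cycle of length at least six has a node of degree at most one, or two nodes with the same neighbors. Delete such a row or column, represent the rest by induction, and restore it as follows.

An isolated row or column gets a new isolated node. One with the same neighbors as another is placed with that other. If column $j$ is adjacent only to row $i$, make a new node with an edge to the node of $i$, and place both $i$ and $j$ at the new node. A row of degree one is treated in the same way, with the edge reversed. This gives (i).

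Now simplify the forest. Delete an edge $e$ if $R_e$ or $S_e$ is empty. Contract $e=u\to v$ if no row reaches $v$ without using $e$, or if no column is reached from $u$ without using $e$. Neither operation affects (i). Continue until neither applies.

For each remaining edge $e=u\to v$ there is a row $i^*$ that reaches $v$, and a column $j^*$ reached from $u$, both without using $e$. Then $w_{i^*j^*}=0$, since the path between them runs against $e$. All other entries in the rows $R_e\cup\{i^*\}$ and columns $S_e\cup\{j^*\}$ are positive. By the second consequence of (13), every $2\times2$ minor of $W[R_e,S_e]$ vanishes. ∎

**THEOREM 3.** *For a square admissible matrix $W$, the sum $\operatorname{ham}W$ can be computed in polynomial time. If $\operatorname{per}W>0$, then (7) holds.*

*Proof.* Take the forest of Lemma 3. For an edge $e$, let $d_e$ be the number of rows minus the number of columns on the tail side of $e$. If some tree has unequal numbers of rows and columns, or some $d_e<0$, then $\operatorname{per}W=\operatorname{ham}W=0$. Otherwise every permutation of positive weight sends exactly $d_e$ of its paths through $e$.

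Choose $i_e\in R_e$ and $j_e\in S_e$. For each $e=u\to v$ create $d_e$ new jobs. Each has a column at $u$ that copies column $j_e$, and a row at $v$ that copies row $i_e$. Every node now has equally many rows and columns. They form a positive submatrix of $W$, possibly with repetitions, and hence a Cauchy matrix. Let $\widetilde W$ be the direct sum of these blocks, indexed by the old and new jobs.

If the path from row $i$ to column $j$ has edges $e_1,\dots,e_m$, repeated use of (ii) gives

$$w_{i\,j_{e_1}}\,w_{i_{e_1}j_{e_2}}\cdots w_{i_{e_m}j}=w_{ij}\prod_{k=1}^m w_{i_{e_k}j_{e_k}} .$$

Take a permutation of positive weight for $\widetilde W$. None of its cycles consists only of new jobs, because the forest has no cycle. Skipping the new jobs therefore gives a permutation of positive weight for $W$ with the same number of cycles. Each such permutation arises in exactly $\prod_e d_e!$ ways. Hence

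$$\operatorname{ham}\widetilde W=\kappa\operatorname{ham}W,\qquad \operatorname{per}\widetilde W=\kappa\operatorname{per}W,\qquad \kappa=\prod_e d_e!\,w_{i_ej_e}^{\,d_e}. \tag{14}$$

Theorem 1 computes the left sides.

To obtain (7), divide the marginal matrix $\widetilde P$ of $\widetilde W$ according to old and new jobs. The part $\widetilde P_{nn}$ is nilpotent. The steps of a path through new jobs lie in different blocks and are independent. Therefore

$$P=\widetilde P_{oo}+\widetilde P_{on}(I-\widetilde P_{nn})^{-1}\widetilde P_{no}.$$

So $I-P$ is the Schur complement in $I-\widetilde P$ of a block of determinant one. Taking an old job as the root gives $\tau(P)=\tau(\widetilde P)$, and (7) follows from (14). ∎

Theorem 6 of [9] decides whether a directed graph has a Hamiltonian circuit when its successor sets are nested. We can now count these circuits.

**THEOREM 4.** *The Hamiltonian circuits of a directed graph with nested successor sets can be counted in polynomial time. When $g=0$ and $f\ge0$, so can the tours that minimize the largest changeover cost, with or without ties among the states.*

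*Proof.* For such a graph we can choose distinct numbers $a_j,b_i$ so that $i\to j$ is an arc exactly when $a_j<b_i$. The adjacency matrix is then the limit of (2) as $q\to0$, and (a) holds by continuity. Condition (b) holds because a long induced cycle would contain two rows with incomparable supports. Theorem 3 applies.

In the bottleneck problem, the arcs of cost at most $\theta\ge0$ are those with $a_j\le b_i+\theta$, and their successor sets are nested. Take the least $\theta$ among the $c_{ij}$ for which the count is positive. ∎

## THE EXTENT OF THE SOLVABLE CASE

We now show that any failure of (3) can be used to count perfect matchings. The matrices we construct are direct sums with permuted columns. We say that a job goes *from* the block containing its column *to* the block containing its row.

Take all-ones blocks numbered $0,1,\dots,n$, and call them *hubs*. To *attach* a copy of a $k\times k$ matrix $K$ to hubs $h_1,\dots,h_k$, which need not be distinct, introduce two jobs for each $s$. One goes from hub $h_s$ to row $s$ of the copy, and the other from column $s$ of the copy to hub $h_s$. We also allow direct jobs between hubs, as long as each hub has equally many entering and leaving. The order $m_h$ of hub $h$ is the total number of jobs entering it, which will always be positive.

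Choose a permutation $\sigma_e$ in each attached copy $e$. The jobs of that copy then join into arcs $h_s\to h_{\sigma_e(s)}$. Together with the direct jobs, these arcs form a directed graph on the hubs, with in-degree and out-degree $m_h$ at hub $h$. The tours that extend our choices are the Euler circuits of this graph. By the BEST theorem [1], their number is

$$\det\Lambda\cdot\prod_h(m_h-1)!, \tag{15}$$

where $\Lambda$ is the Laplacian of the graph with row and column 0 deleted. The determinant counts the arborescences rooted at hub 0.

**LEMMA 4.** *Fix a nonnegative rational square matrix $K$ with $\operatorname{per}K>0$. Let $\Pi$ and $P$ belong to $K$, and put $Y=P-\Pi$. Suppose some minor of $Y$ of positive order has nonzero mean. Then $\operatorname{ham}$ is #P-hard on direct sums of copies of $K$ and all-ones matrices, with rows and columns permuted.*

*Proof.* Let $K$ have order $k$, and take such a minor of least order $j$. We have $j\ge2$ because $\mathbb EY=0$, and $j<k$ because the rows of $Y$ sum to zero. After reordering the rows and columns of $K$, this is the leading minor. Call its mean $\delta\ne0$.

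Counting the perfect matchings of a $j$-uniform hypergraph is #P-hard. To see this, start from the problem for bipartite graphs [14], and replace each node on one side by $j-1$ nodes. So let such a hypergraph be given, on the nodes $1,\dots,n$. We may assume that no node is isolated.

For each hyperedge $e$ attach a copy of $K$, taking $h_1,\dots,h_j$ to be the nodes of $e$ and $h_{j+1}=\dots=h_k=0$. For each copy and all $s,s'$, also add $tp_{ss'}$ direct jobs from $h_s$ to $h_{s'}$. Here $t$ is a positive multiple of the common denominator of $P$. These jobs enter and leave each hub equally often, since $P$ is doubly stochastic.

By (15), the tour sum is a known nonzero factor times $\mathbb E\det\Lambda(t)$, the $\sigma_e$ being drawn independently. The matrix $\Lambda(t)$ is a sum over hyperedges. The term for $e$ is the leading $j\times j$ part of

$$(I-\Pi_e)+t(I-P),$$

placed in the rows and columns of the nodes of $e$. Thus $\mathbb E\det\Lambda(t)$ is a polynomial in $t$ of degree at most $n$. From $n+1$ tour sums we obtain its value at $t=-1$, where the term for $e$ becomes the leading part of $Y_e=P-\Pi_e$.

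Expand $\det\Lambda(-1)$ as a signed sum of products of minors, one minor from each term. In each product the row sets partition $\{1,\dots,n\}$, and so do the column sets. By independence and the minimality of $j$, a product has mean zero unless every minor in it has order $0$ or $j$. The surviving products correspond to the perfect matchings. They consist of principal minors, so they have positive sign, and each has mean $\delta^{n/j}$. We can therefore read off the number of perfect matchings. ∎

Call a family of nonnegative rational matrices, not necessarily square, *closed* if it contains all the all-ones matrices and is closed under submatrices, direct sums, and separate permutations of rows and columns.

**THEOREM 5.** *If every member of a closed family is admissible, then $\operatorname{ham}$ can be computed in polynomial time on its square members. Otherwise $\operatorname{ham}$ is #P-hard on them.*

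*Proof.* The first statement is Theorem 3.

Suppose a $3\times3$ submatrix $K$ violates (13). Then $\operatorname{per}K>0$. Normalize the six weights to have sum one. Let $\rho_1$ and $\rho_2$ belong to the cycles $(123)$ and $(132)$, and let $\omega_s$ belong to the interchange that fixes $s$. With root 1,

$$\tau(P)=(\rho_2+\omega_3)(\rho_1+\omega_2)+(\rho_1+\omega_1)(\rho_1+\omega_2)+(\rho_2+\omega_1)(\rho_2+\omega_3).$$

For any random $2\times2$ matrix $Z$ we have $\mathbb E\det(Z-\mathbb EZ)=\mathbb E\det Z-\det\mathbb EZ$. Apply this to the last two rows and columns of $I-\Pi$. The corresponding minor of $Y$ has mean

$$(\rho_1+\rho_2)\sum_s(\rho_s+\omega_s)-\tau(P)=\sum_{s<s'}(\rho_s\rho_{s'}-\omega_s\omega_{s'})\ne0 .$$

Suppose instead that (b) fails. The induced cycle gives a submatrix $K$ of order at least four with just two permutations of positive weight. After reordering, these are the identity and the cyclic shift, whose matrix we call $S$. Then $Y=\xi(I-S)$ for a nonzero random scalar $\xi$. The leading $2\times2$ minor of $Y$ is $\xi^2$, and its mean is positive.

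In both cases Lemma 4 applies, and the matrices it uses belong to the family. ∎

The admissible matrices themselves form a closed family. The only point to check is (13) for a $3\times3$ submatrix that meets both parts of a direct sum. Such a submatrix has at most one positive permutation of each parity, so both sides vanish. Unless every #P function is computable in polynomial time, the admissible matrices therefore form the largest closed family with a polynomial-time tour sum.

## TWO HARD PROBLEMS FOR THE MACHINE

We return to states on a line. Fix a rational $q$ with $0<q<1$. By a *rounding* we mean a positive rational-valued function $w$ on the integers, computable in time polynomial in $|t|$, such that

$$w(t)/q^{\max(t,0)}\to1\qquad\text{as }|t|\to\infty .$$

The unrounded function $q^{\max(t,0)}$ is included.

**THEOREM 6.** *Fix a rounding $w$, and consider the problem of computing $\operatorname{ham}\big(w(a_j-b_i)\big)$ from integer states given in unary. It is solvable in polynomial time if $w(t)=1/(1+q^{-t})$ for all $t$. For every other rounding it is #P-hard.*

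*Proof.* The first statement follows from Theorem 1.

Put $s=1/w$, and suppose every $3\times3$ matrix $(s(a_j-b_i))$ is singular. The translates of $s$ then span a space of dimension at most two. Being finite-dimensional, this space is closed under pointwise limits. It therefore contains $\lim_n s(t-n)=1$ and $\lim_n q^ns(t+n)=q^{-t}$. So $s$ is a combination of these two functions, and its behavior at the two ends forces $s(t)=1+q^{-t}$.

Any other rounding thus produces a fixed $3\times3$ matrix $K$ that violates (13). By the proof of Theorem 5, Lemma 4 applies to $K$. Take one of the direct sums of that lemma, of order $N$. Realize each copy of $K$ by the states that define it, and each hub by equal states. This multiplies the hub by $w(0)$, a known factor. Translate the $m$th block by $mM$.

The blocks are square, so a permutation that does not respect them has an arc from a lower block to a higher one. The total weight of such permutations is at most $N!\,\gamma^Nq^M$, for a constant $\gamma$. The total weight of the tours that respect the blocks is an integer multiple of $\Delta^{-N}$, for a constant integer $\Delta$. For a suitable $M=O(N\log N)$ we recover that weight as the nearest such multiple. ∎

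The hypothesis of Theorem 2 was needed because (2) gives a tied arc the weight $1/2$ instead of $1$. This factor changes the complexity of the problem.

**THEOREM 7.** *If starting states may equal ending states, counting the minimal tours is #P-complete. This holds for $f=1$, $g=0$, and integer states given in unary.*

*Proof.* The problem is in #P because [9] finds the minimal cost.

Let a simple graph on the nodes $1,\dots,n$ be given, and let $t\ge n$. Form hubs $0,\dots,n$, each consisting of equal states. For every edge $uv$ attach a *triple* to the hubs $u,0,v$, in that order. Its rows, and likewise its columns, have three consecutive states $z,z+1,z+2$. For every node $v$ attach $t-\deg v$ *pairs* to the hubs $0,v$, each with two consecutive states. Place all blocks more than $n$ apart, so that a tour that does not respect them costs more than $n$.

A tour that respects the blocks must connect the $n+1$ hubs. Within a pair or a triple the possibilities are these:

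| Permutation | Cost | Effect on the hubs |
|---|---|---|
| identity | 0 | none |
| interchange of adjacent states | 1 | joins one hub to hub 0 |
| either three-cycle | 2 | joins two hubs to hub 0 |
| interchange of the outer states | 2 | joins $u$ to $v$ |

Each choice reduces the number of components by at most its cost, and the last by strictly less. So every tour costs at least $n$. The cost is $n$ exactly when each hub $v\ne0$ is joined to hub 0 once and nothing else is done. Each such hub then has only one outgoing arc that is not a loop, so $\det\Lambda=1$ in (15).

To count these choices, let each node select one of the $t$ blocks attached to it. When both ends of an edge select its triple, there are two three-cycles to choose from. Write each such factor $2$ as $1+1$ and expand. The number of minimal tours becomes

$$\prod_h(m_h-1)!\;\sum_{\mathcal M}t^{\,n-2|\mathcal M|},$$

where $\mathcal M$ runs over all matchings of the graph. Taking $t=n,\dots,2n$ determines the polynomial given by the sum. Its constant term is the number of perfect matchings. ∎

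## COMPUTATION, EXAMPLES AND EARLIER WORK

### Steps of the Computation

For a square admissible matrix $W$ the tour sum is found as follows.

A1. Build the forest of Lemma 3 and compute the $d_e$. If a tree has unequal numbers of rows and columns, or some $d_e<0$, the answer is zero.

A2. Add the new jobs and form $\widetilde W$.

A3. Find the permanent and the marginals of each block from (5), interpolating when the $x_i$ or $y_j$ repeat.

A4. Return $\operatorname{per}\widetilde W\cdot\tau(\widetilde P)/\kappa$, with $\kappa$ as in (14).

The same steps draw a random tour. The tours containing an arc $i\to j$, with $i\neq j$, have total weight $w_{ij}\operatorname{ham}W'$. Here $W'$ is obtained by deleting row $i$ and column $j$ and merging the two jobs, and it is again admissible. If $\operatorname{ham}W>0$, choosing one arc at a time therefore produces a tour with probability exactly proportional to its weight, in expected polynomial time.

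### Numerical Examples

For the Hilbert matrix $C=(1/(i+j-1))$ of order four, $\det C=1/6048000$, and (6) gives

$$Q=\begin{pmatrix}16&-60&80&-35\\-60&400&-675&336\\80&-675&1296&-700\\-35&336&-700&400\end{pmatrix}.$$

The leading minor of order three of $Q-I$ is $180600$, so (8) gives $\operatorname{ham}C=43/1440$. Summing the six tours directly gives $2(\frac1{192}+\frac1{180}+\frac1{240})$, which is the same number.

In the example of [9], jobs $1,\dots,7$ have

$$b=(1,3,15,19,26,31,40),\qquad a=(7,4,16,45,22,34,18).$$

Here $c(\varphi)=16$ and $\mu=2$. The classes are $\{1,2\}$, $\{3\}$, $\{4,7\}$, $\{5\}$, $\{6\}$. The first has $\tau=1/2$ and the others have $\tau=1$. The balanced gaps have lengths $8,2,3,5,6$, and $n_v=1$ at all their ends. There is one minimal spanning tree, of length 18. So (11) gives $\nu=1$, and the tour of cost 34 found in [9] is the only minimal tour.

For the bottleneck objective the least threshold is 13. The successor sets then have sizes $2,3,5,5,6,6,7$. The permanent is 48 and $\tau(P)=1/24$, so there are two optimal tours. One is 1-2-3-7-4-5-6-1, found in [9]. The other is 1-2-3-5-6-7-4-1.

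### Relation to Earlier Work

The BEST theorem [1] is equivalent to the case of Theorem 1 in which every block is an all-ones matrix. For matrices of zeros and ones, and hence in Theorem 4, our forest construction is a reduction to that theorem. Theorem 1 allows each all-ones block to be replaced by an arbitrary Cauchy matrix, which may have full rank.

Barvinok [7] computed tour sums of matrices of fixed rank in polynomial time. Anwar [3] recently did so for matrices of bounded rank-width, and also extended Borchardt's evaluation of the permanent to polynomial perturbations of Cauchy matrices. A Cauchy matrix with distinct $x_i$ and distinct $y_j$ has rank-width proportional to $N$, so these polynomial bounds for tour sums do not cover it. The ingredients of Theorem 1 are classical [8, 10, 12, 13], but we have not found (3), (7) or (8) for Cauchy matrices in the literature.

The tracks of the third section come from the Eulerian view of sequencing on a line, used by Atallah and Kosaraju [5] and by Höhn, Jacobs and Megow [11]. The latter authors describe the whole set of minimal tours. Theorems 2 and 7 concern the size of that set.

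The forest of Lemma 3(i) is closely related to the tree structure that Apollonio, Caramia and Franciosa [4] found in bipartite distance-hereditary graphs. Turning perfect matchings into spanning structures by adding a common node, as hub 0 does in Lemma 4, is a device of Thomassen recorded in [2].

All our hardness results concern exact evaluation. We have not determined whether the sums of Theorems 6 and 7 can be approximated efficiently to any prescribed relative error.

## REFERENCES

1. T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and Trees in Oriented Linear Graphs," *Simon Stevin* **28**, 203–217 (1951).
2. L. D. Andersen and H. Fleischner, "The NP-Completeness of Finding A-Trails in Eulerian Graphs and of Finding Spanning Trees in Hypergraphs," *Discrete Appl. Math.* **59**, 203–214 (1995).
3. M. F. Anwar, "Closed Formulas for the Permanents of Structured Matrices," arXiv:2611.17812 (2026).
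4. N. Apollonio, M. Caramia, and P. G. Franciosa, "On the Galois Lattice of Bipartite Distance Hereditary Graphs," *Discrete Appl. Math.* **190–191**, 13–23 (2015).
5. M. J. Atallah and S. R. Kosaraju, "Efficient Solutions to Some Transportation Problems with Applications to Minimizing Robot Arm Travel," *SIAM J. Comput.* **17**, 849–869 (1988).
6. H.-J. Bandelt and H. M. Mulder, "Distance-Hereditary Graphs," *J. Combin. Theory Ser. B* **41**, 182–208 (1986).
7. A. I. Barvinok, "Two Algorithmic Results for the Traveling Salesman Problem," *Math. Oper. Res.* **21**, 65–84 (1996).
8. C. W. Borchardt, "Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Funktion," *J. Reine Angew. Math.* **53**, 193–198 (1857).
9. P. C. Gilmore and R. E. Gomory, "Sequencing a One State-Variable Machine: A Solvable Case of the Traveling Salesman Problem," *Opns. Res.* **12**, 655–679 (1964).
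10. I. P. Goulden and D. M. Jackson, "The Enumeration of Directed Closed Euler Trails and Directed Hamiltonian Circuits by Lagrangian Methods," *European J. Combin.* **2**, 131–135 (1981).
11. W. Höhn, T. Jacobs, and N. Megow, "On Eulerian Extensions and Their Application to No-Wait Flowshop Scheduling," *J. Scheduling* **15**, 295–309 (2012).
12. S. Schechter, "On the Inversion of Certain Matrices," *Math. Tables Aids Comput.* **13**, 73–77 (1959).
13. W. T. Tutte, "The Dissection of Equilateral Triangles into Equilateral Triangles," *Proc. Cambridge Philos. Soc.* **44**, 463–482 (1948).
14. L. G. Valiant, "The Complexity of Computing the Permanent," *Theoret. Comput. Sci.* **8**, 189–201 (1979).
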